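\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Condorcet Winner Probabilities Increase with Consensus\\ in the Thurstone, Plackett--Luce and Mallows Cultures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Condorcet winner is a candidate who beats every rival by a strict majority. It has long been believed that agreement among voters makes such a winner more likely, so that the impartial culture is the worst case. This is false for arbitrary cultures. We prove it for independent voters in the three standard statistical models of rankings, with any $m\ge3$ candidates and any $n\ge2$ voters. In the Thurstone and Plackett--Luce models, the probability of a Condorcet winner increases strictly with each gap between consecutive mean utilities. In the Mallows model it increases strictly as the dispersion falls. The impartial culture is therefore the unique minimizer in each family. Removing the weakest candidate also raises the probability in each family; for the impartial culture and odd $n$ this is Kelly's conjecture, recently proved by Kim and Shin. The results hold for all supermajority quotas as well. In the Thurstone and Plackett--Luce models we show further that the size of the top cycle decreases stochastically with each gap. Finally, for three voters and any $m\ge4$, we construct a random utility model in which the impartial culture is a strict local maximizer.
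\end{abstract}

\section{Introduction}

Pairwise majority voting need not produce a candidate who beats all others. To measure how often it does, one assumes that the voters draw their rankings independently from a probability distribution, called a culture. Most calculations use the Impartial Culture (IC), in which all rankings are equally likely. The usual defense of this choice is that it is pessimistic. Real voters agree to some extent about which candidates are better, and agreement is expected to make a Condorcet winner more likely.

Agreement does not help in every individual election. Suppose that $123$ is the consensus order of three candidates, and that three voters report $213$, $231$ and $312$. Candidate $2$ is the Condorcet winner. If the first voter switches to the consensus order, the majority relation becomes a cycle. In general, a change that helps a strong candidate hurts a weaker one, and the question is which effect is larger.

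The relation between social homogeneity and the voting paradox has been studied since Niemi \cite{nie69} and Fishburn \cite{fis73}. Abrams \cite{abr76} and Fishburn and Gehrlein \cite{fg80} found that simple measures of homogeneity need not behave as expected; see \cite{geh06} for a survey. Niemi and Weisberg \cite{nw68} and Krishnamoorthy and Raghavachari \cite{kr05} obtained the probability of a Condorcet winner for an arbitrary culture when the number $n$ of voters tends to infinity. The minimum over all cultures is attained by a culture on the cyclic shifts of one ranking, and it can be far below the IC value \cite{kr05,sau22}. Some restriction on the culture is therefore necessary. Tsetlin, Regenwetter and Grofman \cite{trg03} showed that IC is the worst case among cultures whose own majority relation is transitive, for three candidates and an infinite electorate. Xia \cite{xia20} and Caizergues et al.\ \cite{cai25} found rates of convergence as $n\to\infty$, the latter with the Mallows model as a main example. These limit theorems do not compare cultures for a committee of a given size.

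A second question is the dependence on the number $m$ of candidates. Kelly \cite{kel74} conjectured that the IC probability decreases with $m$; see also \cite{bw79,fgm79}. This was proved for $n\to\infty$ in \cite{kr05}, and for every odd $n\ge3$ by Kim and Shin \cite{ks26}. Both proofs use integral formulas for the impartial culture.

In this paper we treat the two questions as one. Deleting a candidate has the same effect as making all voters agree that this candidate is the worst. Kelly's inequality is thus an extreme case of the principle that agreement helps. We prove this principle, for every $m\ge3$ and $n\ge2$, in the models of Thurstone \cite{thu27}, Plackett and Luce \cite{luc59,pla75}, and Mallows \cite{mal57}. To our knowledge it was not known for general $m$ and $n$ in any of the three. Our winners are strict winners throughout: a tie does not count as a victory.

In Section 2 we give a condition on an arbitrary culture under which a single voter who moves toward the consensus cannot lower the probability of a winner. In Section 3 we apply it to random utility cultures whose noise has log-concave hazard and reversed hazard rates. These include the Thurstone and Plackett--Luce cultures. The probability of a winner increases strictly with each utility gap, is smallest exactly at IC, and increases when the weakest candidate is removed. In Section 4 we prove the corresponding results for Mallows cultures. In Section 5 we show that, in the Thurstone and Plackett--Luce cultures, the whole distribution of the size of the top cycle is monotone in the gaps. In Section 6 we show that the assumption on the noise cannot be dropped: for $n=3$ and $m\ge4$, IC can be a strict local maximizer in a random utility family.

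\section{Condorcet Winner: Formulation and a Comparison for General Cultures}

Throughout the paper,
\begin{center}
\begin{tabular}{ccl}
$m$&=&number of candidates, $m\ge3$,\\
$n$&=&number of voters, $n\ge2$,\\
$k$&=&quota, an integer with $n/2<k\le n$.
\end{tabular}
\end{center}
The candidates are $1,\dots,m$. In a ranking $\sigma$, the candidate in position $a$ is $\sigma(a)$, and position $1$ is the best. We write $i\succ j$ if a voter ranks $i$ above $j$. Candidate $i$ \emph{beats} $j$ if at least $k$ voters have $i\succ j$, and is a \emph{Condorcet winner} if it beats every other candidate. There is at most one such winner. Simple majority rule is the case $k=\lfloor n/2\rfloor+1$.

A culture $\mu$ gives positive probability to each ranking, and the voters draw independently from $\mu$. Let $P(\mu)$ be the probability of a Condorcet winner, and let
\[
Q(\sigma)=\Pr(\text{there is a Condorcet winner}\mid\text{voter 1 has ranking }\sigma).
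\]
The function $Q$ depends on $\mu$ through the other voters. By the product rule and the symmetry among voters, any differentiable family of cultures $\mu_t$ satisfies
\begin{equation}\label{eq:der}
\frac{d}{dt}P(\mu_t)=n\sum_\sigma Q(\sigma)\,\frac{d}{dt}\mu_t(\sigma).
\end{equation}
This is the familiar Margulis--Russo method of differentiating one coordinate at a time. We need to know how $Q$ changes when two adjacent candidates are interchanged.

A random set $S$ is \emph{stochastically smaller} than $S'$ if $\E h(S)\le\E h(S')$ for every function $h$ that is nondecreasing under inclusion. By Strassen's theorem, this holds if and only if the two sets can be coupled so that $S\subseteq S'$.

Fix two candidates $i,j$, and let $W$ be the set of the other $m-2$ candidates. For a ranking drawn from $\mu$, put
\[
U=\{l\in W: l\succ i\text{ and }l\succ j\},\qquad
L=\{l\in W: i\succ l\text{ and }j\succ l\}.
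\]
Let $p=\Pr(i\succ j)$ and $q=1-p$. A superscript $+$ denotes a variable with the conditional law given $i\succ j$, and a superscript $-$ one with the conditional law given $j\succ i$.

\begin{definition}
Candidate $i$ \emph{leads} $j$ if $p\ge q$, the set $U^+$ is stochastically smaller than $U^-$, and $L^+$ is stochastically smaller than $L^-$. It \emph{strictly leads} $j$ if in addition $p>q$ and at least one of $U$ and $L$ has different laws under the two conditions.
\end{definition}

Informally, a voter is more likely to prefer $i$, and the voters who prefer $i$ place the two candidates farther apart than the voters who prefer $j$.

\begin{lemma}\label{lem:key}
Suppose that $i$ leads $j$. Let $\sigma$ have $i$ immediately above $j$, and let $\sigma'$ be obtained by interchanging them. Then $Q(\sigma)\ge Q(\sigma')$. The inequality is strict if $i$ strictly leads $j$ and they occupy the first two positions.
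\end{lemma}

\begin{proof}
The interchange affects only the contest between $i$ and $j$. Candidate $i$ is the winner with $\sigma$ but not with $\sigma'$ precisely when exactly $k-1$ of the other voters have $i\succ j$, and $i$ beats every member of $W$. The same statement holds with $(i,\sigma)$ and $(j,\sigma')$ exchanged. Hence
\begin{equation}\label{eq:pivot}
Q(\sigma)-Q(\sigma')=\binom{n-1}{k-1}\left[p^{k-1}q^{n-k}\,G-q^{k-1}p^{n-k}\,G'\right].
\end{equation}
Here $G$ is the probability that $i$ beats every member of $W$, given that voter 1 has $\sigma$, voters $2,\dots,k$ have $i\succ j$, and the remaining voters have $j\succ i$. The probability $G'$ is defined in the same way with $i$ and $j$ exchanged.

To compute $G$, record for each voter the set of members of $W$ ranked above $i$. Candidate $i$ beats all of $W$ if and only if no candidate lies in more than $n-k$ of these sets. To compute $G'$, do the same for $j$. The sets are independent across voters, with the following laws.
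\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
&voter 1&voters $2,\dots,k$&voters $k+1,\dots,n$\\ \hline
$G$&$U(\sigma)$&$U^+$&$W\setminus L^-$\\ \hline
$G'$&$U(\sigma)$&$U^-$&$W\setminus L^+$\\ \hline
\end{tabular}
\end{center}
In every column, the set in the first row is stochastically smaller than the set in the second. Therefore $G\ge G'$. Since $p\ge q$ and $k-1\ge n-k$, the right side of (\ref{eq:pivot}) is nonnegative.

Now assume the hypotheses for strictness, so that $U(\sigma)=\emptyset$. Each of the other $n-1$ sets takes every possible value with positive probability, so $G>0$. If $k-1>n-k$, then $p>q$ makes (\ref{eq:pivot}) positive.

Otherwise $k-1=n-k\ge1$, and both kinds of voters in the table occur. Choose a voter whose two laws differ, and couple that voter's sets as $S\subseteq S'$. Some $l\in W$ lies in $S'\setminus S$ with positive probability. Give the other $n-2$ random sets their laws from the first row. With positive probability, $n-k$ of them equal $\{l\}$ and the rest are empty. On these events the winning condition holds with $S$ and fails with $S'$. Changing this one law from the first row to the second thus lowers the probability strictly, and changing the others cannot raise it. Hence $G>G'$.
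\end{proof}

\section{Condorcet Winner: Random Utility Cultures}

In a random utility culture, a voter ranks the candidates in decreasing order of
\[
X_l=\theta_l+\varepsilon_l,\qquad l=1,\dots,m.
\]
The constants $\theta_l$ are common to all voters. The $\varepsilon_l$ are independent, with distribution function $F$ and a density $f$ that is positive, continuous and bounded on the real line. Write $F_l(t)=F(t-\theta_l)$ and $f_l(t)=f(t-\theta_l)$. We denote the culture by $\mu_\theta$ and write $P(\theta)$ for $P(\mu_\theta)$. Equal values of the $\theta_l$ give IC.

Call the noise \emph{admissible} if its reversed hazard rate $f/F$ and its hazard rate $f/(1-F)$ are both log-concave. Table \ref{tab:noise} gives the reciprocals of these rates for the classical models. Sums and integrals of log-convex functions are log-convex, so all four are admissible.

\begin{table}[ht]
\centering
\small
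\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
Model (noise)&$F(t)/f(t)$&$(1-F(t))/f(t)$\\ \hline\hline
Thurstone (standard normal)&$\int_0^\infty e^{ty-y^2/2}dy$&$\int_0^\infty e^{-ty-y^2/2}dy$\\ \hline
Plackett--Luce (Gumbel)&$e^t$&$\int_0^1\exp(ye^{-t})\,dy$\\ \hline
Logistic&$1+e^t$&$1+e^{-t}$\\ \hline
Gamma, shape $\gamma\ge1$ \cite{ste90}&$e^t\int_0^\infty(1+ye^t)^{\gamma-1}e^{-y}dy$&$\int_0^1(1-y)^{\gamma-1}\exp(ye^{-t})\,dy$\\ \hline
\end{tabular}
\caption{Admissible noise distributions. In the last row, $e^{-\varepsilon}$ has a gamma distribution.}
\label{tab:noise}
\end{table}

\begin{lemma}\label{lem:rum}
Let the noise be admissible. If $\theta_i\ge\theta_j$, then $i$ leads $j$. If $\theta_i>\theta_j$, then $i$ strictly leads $j$.
\end{lemma}

\begin{proof}
The difference $\varepsilon_i-\varepsilon_j$ has a positive symmetric density. Hence $p\ge q$, strictly if $\theta_i>\theta_j$. Put $Y=\max(X_i,X_j)$ and $Z=\min(X_i,X_j)$. Then
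\[
U=\{l\in W:X_l>Y\},\qquad L=\{l\in W:X_l<Z\},
\]
and the utilities of the members of $W$ are independent of $(X_i,X_j)$.

The densities of $Y^+$ and $Y^-$ are $f_iF_j/p$ and $f_jF_i/q$. The densities of $Z^-$ and $Z^+$ are $f_i(1-F_j)/q$ and $f_j(1-F_i)/p$. The ratios of these two pairs of densities are constant multiples of
\begin{equation}\label{eq:ratios}
\frac{f_i/F_i}{f_j/F_j}\qquad\text{and}\qquad\frac{f_i/(1-F_i)}{f_j/(1-F_j)}.
\end{equation}
Each has the form $\rho(t-\theta_i)/\rho(t-\theta_j)$ with $\rho$ log-concave, and so is nondecreasing in $t$. Thus $Y^+$ is stochastically larger than $Y^-$, and $Z^+$ is stochastically smaller than $Z^-$. This gives the required comparisons for $U$ and $L$.

Let $\theta_i>\theta_j$. If the two functions in (\ref{eq:ratios}) were constants $c,c'>0$, integration would give $F_i=F_j^{\,c}$ and $1-F_i=(1-F_j)^{c'}$. Here $c>1$, because $F_i<F_j$. We would then have $1-u^c=(1-u)^{c'}$ on $(0,1)$, which is impossible since the two sides have different derivatives at $0$. So at least one of $Y$ and $Z$ has different laws under the two conditions. Take any $l\in W$. Since $F_l$ is strictly increasing, either $\Pr(l\in U^+)<\Pr(l\in U^-)$ or $\Pr(l\in L^+)<\Pr(l\in L^-)$.
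\end{proof}

We next differentiate $\mu_\theta$. This step does not use admissibility. For a ranking $\sigma$ and $1\le a<m$, define
\begin{align*}
\alpha(u)&=f_{\sigma(a)}(u)\,\Pr(X_{\sigma(1)}>\dots>X_{\sigma(a-1)}>u),\\
\beta(u)&=f_{\sigma(a+1)}(u)\,\Pr(u>X_{\sigma(a+2)}>\dots>X_{\sigma(m)}),\\
J_a(\sigma)&=\int_{-\infty}^\infty\alpha(u)\beta(u)\,du,
\end{align*}
where an empty condition has probability $1$. The number $J_a(\sigma)$ is positive and continuous in $\theta$. It is unchanged when the candidates in positions $a$ and $a+1$ are interchanged.

The probability $\mu_\theta(\sigma)$ is a function of the $m-1$ differences $\theta_{\sigma(a)}-\theta_{\sigma(a+1)}$. Increasing only the $a$th difference by $t$ changes it to $\iint_{u+t>w}\alpha(u)\beta(w)\,du\,dw$. The corresponding partial derivative is therefore $J_a(\sigma)$, and
\begin{equation}\label{eq:flux}
d\mu_\theta(\sigma)=\sum_{a=1}^{m-1}J_a(\sigma)\left(d\theta_{\sigma(a)}-d\theta_{\sigma(a+1)}\right).
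\end{equation}

\begin{theorem}\label{thm:rum}
Let $m\ge3$, $n\ge2$ and $n/2<k\le n$. Let the noise be admissible, and number the candidates so that $\theta_1\ge\dots\ge\theta_m$.
\begin{enumerate}
\item[(a)] $P(\theta)$ is strictly increasing in each gap $\theta_s-\theta_{s+1}$, when the other gaps are held fixed.
\item[(b)] $P(\theta)$ attains its minimum exactly when $\theta_1=\dots=\theta_m$, that is, at IC.
\item[(c)] $P(\theta_1,\dots,\theta_m)<P(\theta_1,\dots,\theta_{m-1})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Add $t\ge0$ to each of $\theta_1,\dots,\theta_s$. Substitute (\ref{eq:flux}) into (\ref{eq:der}), and combine the terms for $(\sigma,a)$ and $(\sigma',a)$, where $\sigma'$ is $\sigma$ with positions $a$ and $a+1$ interchanged. We obtain
\begin{equation}\label{eq:gap}
\frac{dP}{dt}=n\sum_{a=1}^{m-1}\ \sum_{\sigma:\ \sigma(a)\le s<\sigma(a+1)}J_a(\sigma)\,\bigl[Q(\sigma)-Q(\sigma')\bigr].
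\end{equation}
Every term is nonnegative by Lemmas \ref{lem:key} and \ref{lem:rum}. For $t>0$, the terms with $a=1$ are positive. This proves (a). Since $P$ depends only on the gaps, (b) follows.

Now let $\theta_m\to-\infty$. With probability tending to $1$, every voter ranks $m$ last. On that event there is a winner if and only if there is one among the first $m-1$ candidates. So $P(\theta)$ tends to $P(\theta_1,\dots,\theta_{m-1})$, and by (a) it increases strictly on the way. This proves (c).
\end{proof}

With all the $\theta_l$ equal, part (c) says that the IC probability of a strict winner decreases strictly with $m$, for every $n\ge2$ and every quota. For odd $n$ and simple majority, this is a different proof of \cite[Theorem 1.2]{ks26}.

Theorem \ref{thm:rum} also applies to some dependent voters. Suppose that voter $v$ gives candidate $l$ the utility $\sqrt{\lambda}\,\xi_l+\sqrt{1-\lambda}\,\varepsilon_{lv}$, where all the variables are independent standard normals and $0\le\lambda<1$. Given $\xi$, this is a Thurstone culture with $\theta=\sqrt{\lambda/(1-\lambda)}\,\xi$. The probability of a winner is therefore strictly increasing in the correlation $\lambda$ between voters.

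\section{Condorcet Winner: Mallows Cultures}

Let $\inv(\sigma)$ be the number of pairs $i<j$ for which $\sigma$ has $j\succ i$. The Mallows culture with dispersion $\varphi\in(0,1]$ is
\[
\mu_\varphi(\sigma)=\varphi^{\inv(\sigma)}/[m]!\,.
\]
Here $[a]_x=1+x+\dots+x^{a-1}$, $[a]=[a]_\varphi$, $[a]!=[1][2]\cdots[a]$ and $[0]!=1$. The value $\varphi=1$ gives IC. We write $P_m(\varphi)$ for $P(\mu_\varphi)$.

We use the FKG inequality \cite{fkg71} in the following form. Let $u$ and $v$ be positive functions on the subsets of a finite set, and suppose that
\begin{equation}\label{eq:fkg}
u(A\cup B)\,u(A\cap B)\ge u(A)\,u(B)\qquad\text{for all }A,B.
\end{equation}
If $v/u$ is nondecreasing, then the law proportional to $v$ is stochastically larger than the law proportional to $u$. If $v/u$ is nonincreasing, it is stochastically smaller.

Condition (\ref{eq:fkg}) holds whenever $u(A)=d_{|A|}\prod_{l\in A}w_l$ with positive factors and with $d_{a+1}/d_a$ nondecreasing in $a$. We shall take
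\[
d_a=\varphi^{-a(a+1)/2}\,[a]!\,[m-1-a]!\,,
\]
for which $d_{a+1}/d_a=\varphi^{-a-1}[a+1]/[m-1-a]$ is increasing.

\begin{lemma}\label{lem:mal}
In a Mallows culture, $i$ leads $j$ whenever $i<j$. If $\varphi<1$, then $1$ strictly leads $3$.
\end{lemma}

\begin{proof}
Let $A\subseteq W$ and $a=|A|$. The event $\{U=A,\ i\succ j\}$ says that $A$ fills the first $a$ positions and that $i$ comes next. There are then $\sum_{l\in A}l-a(a+1)/2$ inversions between $A$ and its complement. There are $\#\{l\notin A:l<i\}$ inversions between $i$ and the candidates below it. Summing over the orders of the candidates above $i$ and of those below $i$ gives
\[
u(A):=\Pr(U=A,\ i\succ j)=\frac{d_a}{[m]!}\;\varphi^{\sum_{l\in A}l\,+\,\#\{l\notin A:\ l<i\}}.
\]
This function satisfies (\ref{eq:fkg}). The same formula with $j$ in place of $i$ gives $v(A):=\Pr(U=A,\ j\succ i)$. Thus
\[
v(A)/u(A)=\varphi^{\#\{l\notin A:\ i\le l<j\}}.
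\]
This ratio is at most $\varphi$, so $q\le\varphi p$. It is nondecreasing in $A$, so $U^+$ is stochastically smaller than $U^-$. For $(i,j)=(1,3)$ and $\varphi<1$ it is not constant, so these two laws differ.

Reverse each ranking and rename each candidate $l$ as $l^*=m+1-l$. This operation preserves $\mu_\varphi$. It turns the event $i\succ j$ into $j^*\succ i^*$, where $j^*<i^*$, and it turns the set $L$ of the first pair into the set $U$ of the second. The comparison for $L$ therefore follows from the comparison for $U$.
\end{proof}

Formula (\ref{eq:flux}) is replaced by a covariance inequality. Its proof combines two standard ideas: the monotonicity of the biased adjacent transposition shuffle (see \cite{bbhm05}), and the use of monotone Markov chains to prove correlation inequalities \cite{har77}. Johnson, Leader and Long \cite{jll20} prove a related inequality for two events that are both monotone in the strong Bruhat order.

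\begin{lemma}\label{lem:cov}
Let $R$ be a function on rankings. Suppose that $R(\sigma)\ge R(\sigma')$ whenever $\sigma'$ arises from $\sigma$ by an adjacent interchange that creates an inversion, and that at least one of these inequalities is strict. Then $\Cov(R,\inv)<0$ under $\mu_\varphi$.
\end{lemma}

\begin{proof}
Write $\sigma\to\tau$ if $\tau$ arises by interchanging two candidates $i<j$, not necessarily adjacent, with $i\succ j$ in $\sigma$. Call $h$ \emph{increasing} if $h(\sigma)\le h(\tau)$ whenever $\sigma\to\tau$. Such an interchange raises $\inv$ by $1+2c$, where $c$ counts the candidates that lie between $i$ and $j$ both in position and in label. So $\inv$ is increasing.

Fix $1\le a<m$. Two rankings agree with $\sigma$ outside positions $a$ and $a+1$. Call them $\sigma^0$ and $\sigma^1$, with $\sigma^0\to\sigma^1$, and define
\[
T_ah(\sigma)=\frac{h(\sigma^0)+\varphi h(\sigma^1)}{1+\varphi}.
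\]
We claim that $T_ah$ is increasing if $h$ is. Let $\sigma\to\tau$ by an interchange of $i$ and $j$. If these candidates occupy positions $a$ and $a+1$, then $T_ah(\sigma)=T_ah(\tau)$. Otherwise the relation $\to$ still holds after positions $a$ and $a+1$ are interchanged in both rankings. There are then two possibilities. The first is that $\sigma^0\to\tau^0$ and $\sigma^1\to\tau^1$. The second is that $\sigma^0\to\tau^1$ and $\sigma^1\to\tau^0$, which gives
\[
h(\sigma^0)\le h(\sigma^1)\le h(\tau^0)\le h(\tau^1).
\]
In both cases $T_ah(\sigma)\le T_ah(\tau)$, as claimed.

The average $T$ of $T_1,\dots,T_{m-1}$ is the transition operator of an irreducible aperiodic chain with stationary law $\mu_\varphi$. The functions $h_t=T^t\inv$ are increasing and converge to the constant $\E(\inv)$. Hence
\[
\Cov(R,\inv)=\sum_{t=0}^\infty\E\bigl[R\,(h_t-Th_t)\bigr].
\]
For each $a$, grouping the rankings into the pairs $\{\sigma^0,\sigma^1\}$ gives
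\[
\E\bigl[R\,(h_t-T_ah_t)\bigr]=\sum_{\{\sigma^0,\sigma^1\}}\frac{\mu_\varphi(\sigma^1)}{1+\varphi}\,\bigl[R(\sigma^1)-R(\sigma^0)\bigr]\bigl[h_t(\sigma^1)-h_t(\sigma^0)\bigr].
\]
All these terms are nonpositive, and at least one with $t=0$ is negative.
\end{proof}

\begin{theorem}\label{thm:mal}
Let $m\ge3$, $n\ge2$ and $n/2<k\le n$.
\begin{enumerate}
\item[(a)] $P_m(\varphi)$ is strictly decreasing on $(0,1]$. In particular, IC is the unique minimizer among Mallows cultures.
\item[(b)] $P_m(\varphi)<P_{m-1}(\varphi)$ for every $\varphi\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The derivative of $\mu_\varphi(\sigma)$ is $\mu_\varphi(\sigma)\,(\inv(\sigma)-\E(\inv))/\varphi$. By (\ref{eq:der}),
\[
P_m'(\varphi)=\frac n\varphi\,\Cov(Q,\inv).
\]
For $\varphi<1$ this is negative, by Lemmas \ref{lem:key}, \ref{lem:mal} and \ref{lem:cov}.

(b) For $0<s\le\varphi$, define a culture $\nu_s$ as follows. Rank $M=\{1,\dots,m-1\}$ according to the Mallows law with dispersion $\varphi$. Then insert candidate $m$ with $K$ candidates below it, where $K$ is independent of the ranking of $M$ and
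\[
\Pr(K=b)=s^b/[m]_s,\qquad 0\le b\le m-1.
\]
We have $\nu_\varphi=\mu_\varphi$, and $P(\nu_s)\to P_{m-1}(\varphi)$ as $s\to0$. It suffices to show that $P(\nu_s)$ has a negative derivative for $0<s<\varphi$. We first check that every $i\in M$ leads $m$ in $\nu_s$. Here $W=M\setminus\{i\}$.

The probability that a set $A\subseteq M$ fills the first $|A|$ positions in the ranking of $M$ is
\[
\pi(A)=d_{|A|}\,\varphi^{\sum_{l\in A}l}/[m-1]!\,.
\]
Both $A\mapsto\pi(A)$ and $B\mapsto\pi(M\setminus B)$ satisfy (\ref{eq:fkg}). Given that $A$ comes first, the orders within $A$ and within $M\setminus A$ have Mallows laws.

For $A\subseteq W$ and $b=|M\setminus A|$, we have
\begin{align*}
\Pr(U=A,\ m\succ i)&=\pi(A)\,\frac{s^b}{[m]_s},\\
\Pr(U=A,\ i\succ m)&=\pi(A)\,\frac{\varphi^{\#\{l\in M\setminus A:\ l<i\}}}{[b]}\,\frac{[b]_s}{[m]_s}.
\end{align*}
The first function satisfies (\ref{eq:fkg}). Its ratio to the second is
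\begin{equation}\label{eq:ins}
\varphi^{\#\{l\in M\setminus A:\ l\ge i\}}\;\frac{\varphi^{-1}+\dots+\varphi^{-b}}{s^{-1}+\dots+s^{-b}}.
\end{equation}
The fraction is the average of $(s/\varphi)^t$ over $1\le t\le b$ with weights $s^{-t}$, so it is nonincreasing in $b$. Thus (\ref{eq:ins}) is nondecreasing in $A$, and $U^+$ is stochastically smaller than $U^-$. The largest value of (\ref{eq:ins}), attained at $A=W$, is $s<1$. Hence $p>q$. For $i=1$ and $b=2$ its value is $s^2(1+\varphi)/(1+s)<s$, so the two laws of $U$ differ when $i=1$.

For $B\subseteq W$, $b=|B|$ and $a=m-1-b$, we have
\begin{align*}
\Pr(L=B,\ i\succ m)&=\pi(M\setminus B)\,\frac{s^b}{[m]_s},\\
\Pr(L=B,\ m\succ i)&=\pi(M\setminus B)\,\frac{\varphi^{\#\{l\in M\setminus B:\ l>i\}}}{[a]}\,\frac{s^{b+1}[a]_s}{[m]_s}.
\end{align*}
Again the first function satisfies (\ref{eq:fkg}). The ratio of the second to the first is
\[
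s\,\varphi^{\#\{l\in M\setminus B:\ l>i\}}\,[a]_s/[a].
\]
By the same averaging argument, $[a]_s/[a]$ is nonincreasing in $a$. The ratio is therefore nondecreasing in $B$, and $L^+$ is stochastically smaller than $L^-$. So every $i\in M$ leads $m$, and $1$ strictly leads $m$.

By Lemma \ref{lem:key}, for each fixed ranking of $M$ the function $Q$ is nonincreasing in $K$. It is nonconstant if that ranking begins with $1$. Since $K$ is independent of the ranking of $M$, we obtain $\Cov(Q,K)<0$. By (\ref{eq:der}), the derivative of $P(\nu_s)$ is $(n/s)\Cov(Q,K)$, which completes the proof.
\end{proof}

The classical limiting probabilities now become lower bounds for finite electorates in all these models.

\begin{corollary}
Let $n\ge3$ be odd and $m\ge3$, and use simple majority rule. In every Mallows culture, and in every random utility culture with admissible noise, the probability of a Condorcet winner exceeds
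\[
\frac m{\sqrt\pi}\int_{-\infty}^\infty e^{-t^2}\,\Phi(t)^{m-1}\,dt,
\]
where $\Phi$ is the standard normal distribution function. In each family this is the best bound that depends only on $m$.
\end{corollary}

\begin{proof}
By Theorems \ref{thm:rum} and \ref{thm:mal}, the probability is at least its IC value. For $m\ge3$ the IC value decreases strictly along odd $n$ \cite[Theorem 1.1]{ks26}. Its limit is the displayed integral \cite{kr05}.
\end{proof}

The bound is approximately $0.912$ for three candidates and $0.825$ for four.

\section{Top Cycle: Thurstone and Plackett--Luce Cultures}

A nonempty set of candidates is \emph{dominant} if each of its members beats each nonmember. Dominant sets are nested. The smallest one is the \emph{top cycle}, or Smith set, and we denote it by $\mathcal T$. It has one element exactly when there is a Condorcet winner. Its size under IC with many candidates is studied by Berchenko and Liu \cite{bl26}.

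\begin{theorem}\label{thm:top}
Let $m\ge3$, $n\ge2$ and $n/2<k\le n$. In a Thurstone or Plackett--Luce culture with $\theta_1\ge\dots\ge\theta_m$, the probability $\Pr(|\mathcal T|\le r)$ is nondecreasing in each gap $\theta_s-\theta_{s+1}$, for every $r\ge1$. Consequently, within each of these two families, $|\mathcal T|$ is stochastically largest under IC. Removing candidate $m$ makes $|\mathcal T|$ stochastically smaller.
\end{theorem}

\begin{proof}
Redefine $P$ and $Q$ using the event $|\mathcal T|\le r$. Formulas (\ref{eq:der}) and (\ref{eq:gap}) remain valid. It is enough to prove $Q(\sigma)\ge Q(\sigma')$ when $\theta_i\ge\theta_j$, the ranking $\sigma$ has $i$ immediately above $j$, and $\sigma'$ interchanges them. The consequences then follow as in Theorem \ref{thm:rum}.

\medskip\noindent\emph{A joint coupling.} Let $Y$ and $Z$ be the larger and the smaller of $X_i,X_j$. We claim that the pairs $(Y^+,Z^+)$ and $(Y^-,Z^-)$ can be coupled so that
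\begin{equation}\label{eq:nest}
Z^+\le Z^-\le Y^-\le Y^+.
\end{equation}
In the Thurstone model, $Y+Z$ is independent of $X_i-X_j$, and we give it the same value in both pairs. Put $\Delta=\theta_i-\theta_j\ge0$. On $z>0$, the density of $Y^\pm-Z^\pm$ is proportional to $\exp(-(z\mp\Delta)^2/4)$. The ratio of these densities is nondecreasing, so we can arrange that $Y^+-Z^+\ge Y^--Z^-$. This gives (\ref{eq:nest}).

In the Plackett--Luce model, $e^{-X_l}$ is exponential with rate $w_l=e^{\theta_l}$. Under either condition, $e^{-Y}$ is exponential with rate $w_i+w_j$, and we take $Y^+=Y^-$. Under either condition the difference $e^{-Z}-e^{-Y}$ is independent of $Y$. It is exponential with rate $w_j$ given $i\succ j$, and with rate $w_i\ge w_j$ given $j\succ i$. So we can arrange that $Z^+\le Z^-$.

\medskip\noindent\emph{A monotone event.} Let $(x,y)$ be $(i,j)$ or $(j,i)$. Define $H(x,y)$ to be the event that the following two conditions hold.
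\begin{enumerate}
\item[(i)] There is a set $D\subseteq W$, possibly empty, with $|D|\le r-1$, such that every member of $D\cup\{x\}$ beats every member of $W\setminus D$, and every member of $D$ beats $y$.
\item[(ii)] No dominant set of size at most $r$ contains both or neither of $x$ and $y$.
\end{enumerate}
Neither condition involves the contest between $x$ and $y$, and
\[
\one\{|\mathcal T|\le r\}=\one\{\text{(ii) fails}\}+\one_{H(i,j)}\one\{i\text{ beats }j\}+\one_{H(j,i)}\one\{j\text{ beats }i\}.
\]
Hence (\ref{eq:pivot}) holds, with $G$ and $G'$ now the conditional probabilities of $H(i,j)$ and $H(j,i)$.

We claim that $H(x,y)$ persists when each voter weakly raises the utility of $x$ and weakly lowers that of $y$, with the other utilities fixed. Condition (i) persists with the same $D$. Suppose that after the change a dominant set $D'$ violates (ii).

If $D'$ contains neither $x$ nor $y$, then $D'\subseteq D$. Indeed, after the change a member of $D'\setminus D$ would both beat $x$ and be beaten by $x$. So the members of $D'$ beat $y$ before the change, by (i). They also beat $x$ before the change, since $x$ has only risen.

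If $D'$ contains both $x$ and $y$, then $D\subseteq D'$. Indeed, after the change a member of $D\setminus D'$ would both beat $y$ and be beaten by $y$. So $x$ beat all of $W\setminus D'$ before the change, by (i). Candidate $y$ did so too, since it has only fallen.

In both cases $D'$ was dominant before the change, contrary to (ii). This proves the claim.

\medskip\noindent\emph{The comparison.} Take $(x,y)=(i,j)$ in the experiment defining $G$, and $(x,y)=(j,i)$ in the one defining $G'$. Voter 1 places $x$ and $y$ in the same way relative to $W$ in both experiments. Give each other voter the same utilities on $W$ in both, and use an independent copy of the coupling (\ref{eq:nest}). For voters $2,\dots,k$, the pair $(X_x,X_y)$ is $(Y^+,Z^+)$ in the first experiment and $(Y^-,Z^-)$ in the second. For the remaining voters it is $(Z^-,Y^-)$ in the first and $(Z^+,Y^+)$ in the second. In every case $x$ is weakly higher and $y$ is weakly lower in the first experiment. Thus $G\ge G'$, and (\ref{eq:pivot}) gives $Q(\sigma)\ge Q(\sigma')$.
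\end{proof}

\section{Condorcet Winner: A Model in Which Consensus Hurts}

In every random utility culture, a candidate with a larger $\theta_l$ is preferred to one with a smaller $\theta_l$ with probability above $1/2$. The population itself thus has no majority cycle. One might expect Theorem \ref{thm:rum} to hold for every noise distribution, but it does not.

\begin{theorem}\label{thm:counter}
Let $n=3$, $k=2$ and $m\ge4$. There is a positive, continuous and bounded noise density for which $P(\theta)<P(0)$ for all nonconstant $\theta$ sufficiently close to $0$.
\end{theorem}

\begin{proof}
We may assume that $\sum_l\theta_l=0$. Put $V=\sum_l\theta_l^2$ and $\psi(u)=f(F^{-1}(u))$. By (\ref{eq:flux}), we have $\mu_\theta=\mu_0+\delta+o(\sqrt V)$, where $\delta=\sum_{a=1}^{m-1}c_a\delta_a$ and
\[
\delta_a(\sigma)=\theta_{\sigma(a)}-\theta_{\sigma(a+1)},\qquad
c_a=\int_0^1\psi(u)\,\frac{(1-u)^{a-1}u^{m-a-1}}{(a-1)!\,(m-a-1)!}\,du.
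\]
The function $P(\mu)$ is a cubic form. Under IC the function $Q$ is constant, so the term linear in $\mu_\theta-\mu_0$ vanishes. Hence
\begin{equation}\label{eq:second}
P(\theta)=P(0)+3\,\mathcal B(\delta,\delta)+o(V).
\end{equation}
Here $\mathcal B$ is the symmetric bilinear form whose $(\sigma,\tau)$ entry is the probability of a winner when two voters have $\sigma$ and $\tau$ and the third ranks uniformly at random.

Candidate $i$ wins if and only if the three sets of candidates ranked above $i$ are pairwise disjoint. For a function $\zeta$ on rankings, let $\zeta(i,A)$ be its sum over the rankings in which the set above $i$ is $A$. Then
\[
\mathcal B(\zeta,\zeta')=\sum_i\ \sum_{A\cap A'=\emptyset}\frac{\zeta(i,A)\,\zeta'(i,A')}{1+|A|+|A'|}.
\]
Write $N=(m-2)!$, and let $O_i$ be the set of all candidates other than $i$. By antisymmetry, the only sums for $\delta_1$ and $\delta_{m-1}$ that can be nonzero are
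\begin{align*}
\delta_1(i,\emptyset)&=Nm\theta_i,&\delta_1(i,\{j\})&=-N(\theta_i-\theta_j),\\
\delta_{m-1}(i,O_i)&=-Nm\theta_i,&\delta_{m-1}(i,O_i\setminus\{j\})&=N(\theta_i-\theta_j).
\end{align*}
For $m\ge4$, no two of the sets in the second line are disjoint. So $\mathcal B(\delta_{m-1},\delta_{m-1})=0$. On the other hand,
\[
\frac{\mathcal B(\delta_1,\delta_{m-1})}{N^2}=m^2V\left(\frac1{m-1}-\frac1m\right)-\frac1m\sum_{i,j}(\theta_i-\theta_j)^2=-\frac{m-2}{m-1}\,V.
\]

For fixed $c=(c_1,\dots,c_{m-1})$, the quantity $\mathcal B(\delta,\delta)$ is a quadratic form in $\theta$ that is invariant under permutations of the candidates. On centered vectors it therefore equals $\kappa(c)V$, where $\kappa$ is a quadratic form in $c$. Our calculation shows that
\[
\kappa(\eta,0,\dots,0,1)=-2N^2\,\frac{m-2}{m-1}\,\eta+O(\eta^2).
\]
Fix $\eta>0$ for which this is negative.

It remains to find noise for which $c$ is close to $(\eta,0,\dots,0,1)$. Let $\psi$ be a small positive multiple of $u(1-u)$ plus two smooth nonnegative functions with compact support in $(0,1)$. The first has integral $N$ and is supported near $0$. The second has integral $\eta N$ and is supported near $1$. In this way $c$ can be made as close as we wish to $(\eta,0,\dots,0,1)$, so that $\kappa(c)<0$. The solution of $F'=\psi(F)$ with $F(0)=1/2$ is a distribution function with a positive, continuous and bounded density on the real line, and it has $f(F^{-1}(u))=\psi(u)$. The theorem now follows from (\ref{eq:second}).
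\end{proof}

\section{Conclusion}

We have shown that consensus makes a strict Condorcet winner more likely in the Thurstone, Plackett--Luce and Mallows cultures, for all $m\ge3$ and $n\ge2$ and every quota above one half. In each family the impartial culture is the unique worst case, and removing the weakest candidate raises the probability of a winner. Values computed under IC are thus sharp lower bounds for these models. For the Thurstone and Plackett--Luce cultures, the comparison extends to the distribution of the size of the top cycle. Theorem \ref{thm:counter} shows that these conclusions depend on the shape of the noise.

We do not know whether Theorem \ref{thm:rum} holds for every log-concave noise density, or whether Theorem \ref{thm:top} holds for Mallows cultures. Our argument also does not cover weak winners for even $n$, or the probability that the entire majority relation is transitive when $m\ge4$.

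\begin{thebibliography}{99}
\small
\bibitem{abr76} R. Abrams. The voter's paradox and the homogeneity of individual preference orders. \emph{Public Choice} 26 (1976).
\bibitem{bbhm05} I. Benjamini, N. Berger, C. Hoffman and E. Mossel. Mixing times of the biased card shuffling and the asymmetric exclusion process. \emph{Trans. Amer. Math. Soc.} 357 (2005).
\bibitem{bl26} Z. Berchenko and K. Liu. On the cardinality of the Smith set under impartial culture with many alternatives. arXiv:2610.03814 (2026).
\bibitem{bw79} J. J. Buckley and T. E. Westen. The probability of the voter's paradox for an even number of voters. \emph{J. Interdisciplinary Modeling and Simulation} 2 (1979).
\bibitem{cai25} E. Caizergues, F. Durand, M. Noy, \'E. de Panafieu and V. Ravelomanana. Probability of a Condorcet winner for large electorates: an analytic combinatorics approach. arXiv:2505.06028 (2025).
\bibitem{fis73} P. C. Fishburn. Voter concordance, simple majorities, and group decision methods. \emph{Behavioral Science} 18 (1973).
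\bibitem{fg80} P. C. Fishburn and W. V. Gehrlein. Social homogeneity and Condorcet's paradox. \emph{Public Choice} 35 (1980).
\bibitem{fgm79} P. C. Fishburn, W. V. Gehrlein and E. Maskin. Condorcet proportions and Kelly's conjectures. \emph{Discrete Appl. Math.} 1 (1979).
\bibitem{fkg71} C. M. Fortuin, P. W. Kasteleyn and J. Ginibre. Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.} 22 (1971).
\bibitem{geh06} W. V. Gehrlein. \emph{Condorcet's Paradox}. Springer, 2006.
\bibitem{har77} T. E. Harris. A correlation inequality for Markov processes in partially ordered state spaces. \emph{Ann. Probab.} 5 (1977).
\bibitem{jll20} J. R. Johnson, I. Leader and E. Long. Correlation for permutations. arXiv:1909.03770 (2019).
\bibitem{kel74} J. S. Kelly. Voting anomalies, the number of voters, and the number of alternatives. \emph{Econometrica} 42 (1974).
\bibitem{ks26} S. Kim and H. Shin. Kelly's conjectures on Condorcet winner probabilities for odd electorates. arXiv:2610.29904 (2026).
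\bibitem{kr05} M. S. Krishnamoorthy and M. Raghavachari. Condorcet winner probabilities -- a statistical perspective. arXiv:math/0511140 (2005).
\bibitem{luc59} R. D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.
\bibitem{mal57} C. L. Mallows. Non-null ranking models. I. \emph{Biometrika} 44 (1957).
\bibitem{nie69} R. G. Niemi. Majority decision-making with partial unidimensionality. \emph{Amer. Political Science Review} 63 (1969).
\bibitem{nw68} R. G. Niemi and H. F. Weisberg. A mathematical solution for the probability of the paradox of voting. \emph{Behavioral Science} 13 (1968).
\bibitem{pla75} R. L. Plackett. The analysis of permutations. \emph{Applied Statistics} 24 (1975).
\bibitem{sau22} L. Sauermann. On the probability of a Condorcet winner among a large number of alternatives. arXiv:2203.13713 (2022).
\bibitem{ste90} H. Stern. Models for distributions on permutations. \emph{J. Amer. Statist. Assoc.} 85 (1990).
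\bibitem{thu27} L. L. Thurstone. A law of comparative judgment. \emph{Psychological Review} 34 (1927).
\bibitem{trg03} I. Tsetlin, M. Regenwetter and B. Grofman. The impartial culture maximizes the probability of majority cycles. \emph{Social Choice and Welfare} 21 (2003).
\bibitem{xia20} L. Xia. The smoothed possibility of social choice. arXiv:2006.06875 (2020).
\end{thebibliography}
\end{document}
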